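\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\MCP}{\mathrm{MCP}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\sT}{\mathsf T}
\newcommand{\sV}{\mathsf V}
\newcommand{\sN}{\mathsf N}

\title[Confoliations and strictly abnormal geodesics]{Confoliations, strictly abnormal geodesics, and measure contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

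\begin{document}

\begin{abstract}
We determine the smooth bracket-generating distributions of rank two, in dimension at least three, whose geodesics are normal for every metric: they are the confoliations of three-manifolds. Each of the others contains an abnormal curve that is locally length-minimizing for all metrics. The proof rests on a parity theorem, valid in corank one and in any dimension: along a strictly abnormal geodesic, the minimum of the step is odd. In particular, all geodesics of a pseudoconvex hypersurface of finite commutator type in $\mathbb C^n$ are normal, hence smooth. Finally, we show that a closed real-analytic sub-Riemannian manifold of rank two and dimension at least three has the measure contraction property if and only if it is a three-dimensional confoliation.
\end{abstract}

\maketitle

\section{Introduction}

A sub-Riemannian structure on a connected manifold $M$ has two ingredients: a bracket-generating distribution $\D\subset TM$ and a metric $g$, that is, a scalar product on $\D$ (see \cite{ABB}). In this article both are smooth, and all distributions are bracket-generating. A \emph{geodesic} is a non-constant horizontal curve, parametrized by arc-length on a compact interval, that minimizes the length between its end-points. A curve is \emph{locally geodesic} if its short subarcs are geodesics up to reparametrization.

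Every geodesic is normal or abnormal. Normal curves solve a Hamiltonian system, so they are smooth. Geodesics that are not normal are called \emph{strictly abnormal}. Montgomery \cite{Mon} showed that they exist, and Liu and Sussmann \cite{LS} showed that they are common in rank two. We now know that they can be singular \cite{CJM,RSS,CLN}, and even that their velocity can be discontinuous. We refer to \cite{LL} for these examples and for the regularity that survives in general.

The regular abnormal curves of \cite{AS96,LS} are locally geodesic whatever the metric. Paddeu and Socionovo \cite{PS} found that degenerate abnormal curves behave differently: the same curve may be a strictly abnormal geodesic for one metric and fail to minimize for another. For a class of quasi-homogeneous models, the threshold is determined in \cite{BPS}. This suggests separating the roles of the two ingredients. \emph{For which distributions are all geodesics normal, whatever the metric?} The Goh condition shows that distributions of step two, and more generally medium-fat ones, have this property \cite{AS96,AS99}. In rank two it is of no help, since it holds along every abnormal curve.

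Our first result concerns corank one. Let $s(x)$ be the \emph{step} at $x$, the least integer such that the brackets of horizontal fields of length at most $s(x)$ span $T_xM$. Near a geodesic we fix a frame $X_1,\dots,X_r$ of $\D$ and a $1$-form $\zeta$ with $\ker\zeta=\D$, and we write $X_v=\sum v_iX_i$ for $v\in\R^r$.

\begin{theorem}\label{thm:parity}
Let $\D$ have corank one, let $g$ be any metric, and let $\g$ be a strictly abnormal geodesic, with $\dot\g=X_{u(t)}(\g)$. Then $m:=\min_t s(\g(t))$ is odd. Moreover, up to replacing $\zeta$ with $-\zeta$, the polynomial
\[
v\longmapsto \zeta\big(\ad_{X_v}^{m-1}X_{u(t)}\big)(\g(t))
\]
is non-negative for almost every $t$, and it is non-zero for a set of times of positive measure.
\end{theorem}

No regularity or non-degeneracy is required of $\g$, and the step may vary along it. The exclusion of $m=2$ is the Goh condition, and the sign for $m=3$ is the generalized Legendre condition \cite{AS96}. The closest earlier work is that of Boarotto, Monti and Socionovo \cite{BMS}. They prove Goh conditions of higher order under a hypothesis on the differentials of the end-point map, and they observe the role of parity in one family of examples \cite[Section 10]{BMS}. The idea that odd variations are reversible is classical in controllability theory \cite{Sus}. What we add is that, in corank one, the step alone identifies the leading variation.

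A plane field $\ker\zeta$ on a three-manifold is a \emph{confoliation} \cite{ET} if every point has a neighborhood in which $\zeta\wedge d\zeta$ does not change sign. A real hypersurface in $\mathbb C^n$, $n\geq2$, has \emph{finite commutator type} if its complex tangent distribution is bracket-generating.

\begin{corollary}\label{cor:psc}
Let $\D$ have corank one and even step at every point. Then, for every metric, all geodesics are normal, hence smooth. This applies to bracket-generating confoliations of three-manifolds, and to smooth Levi-pseudoconvex hypersurfaces of finite commutator type in $\mathbb C^n$.
\end{corollary}

In rank two there is a converse, and our question has a complete answer. We give the space of metrics the compact-open $C^\infty$ topology.

\begin{theorem}\label{thm:rank2}
Let $\D$ have rank two and let $\dim M\geq3$.
\begin{itemize}
\item[(A)] Suppose that $\dim M=3$ and $\D$ is a confoliation. Then all geodesics of all metrics are normal. For a residual set of metrics there is no abnormal geodesic, and no curve is locally geodesic for every metric.
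\item[(B)] In all other cases, there is a smooth abnormal curve that is locally geodesic for every metric. The metrics that have a strictly abnormal geodesic contain an open dense set.
\end{itemize}
\end{theorem}

In dimension at least four, the curve in (B) is a regular abnormal curve, and its existence and minimality go back to \cite{BH,LS}. In dimension three there may be no regular abnormal curve at all. We find the curve on a suitable stratum of the set where $\zeta\wedge d\zeta$ changes sign, and we prove minimality by the method of Liu and Sussmann, which is also the method of \cite{PS}.

It is natural to ask whether one metric is enough to tell (A) from (B). On closed real-analytic manifolds it is. The two cases are separated by the measure contraction property $\MCP(K,N)$, a synthetic Ricci curvature bound \cite{Ohta} that we recall in Section \ref{sec:mcp}.

\begin{theorem}\label{thm:mcp}
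Let $\D$ have rank two, let $\dim M\geq 3$, let $g$ be a metric with distance $d$, and let $\mm$ be a smooth positive measure.
\begin{itemize}
\item[(i)] In case (A), if $M$ is closed and $(M,\D,g)$ is real-analytic, then $(M,d,\mm)$ satisfies $\MCP(0,N)$ for some finite $N$.
\item[(ii)] In case (B), $\MCP(K,N)$ fails for all $K\in\R$ and all finite $N$.
\end{itemize}
\end{theorem}

The property is known for the Heisenberg group \cite{Jui}, for classes of contact three-manifolds \cite{AL}, for closed analytic structures of step two, and for Carnot groups whose distance is locally Lipschitz off the diagonal \cite{BR}. Part (i) allows any step, and it allows abnormal geodesics that satisfy the Goh condition. Borza and Rizzi \cite{BoR} proved that the property fails whenever a tangent cone has the Martinet structure as a quotient. Part (ii) overlaps with their result, and we give a direct proof.

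To prove (i), we divide a geodesic into intervals adapted to its covector. If there are many intervals, we cut the curve on all of them but one, and we correct the end-point at a lower cost on the remaining one. Analyticity enters through a finite generation argument of the kind used in \cite{BR,SS}.

\begin{example}
Let $M$ be the boundary, assumed connected, of a smooth bounded domain of finite type in $\mathbb C^2$. It has a strictly convex point, and the zero set of its Levi form is nowhere dense. So its complex tangent distribution is a confoliation exactly when the domain is pseudoconvex. By Theorem \ref{thm:rank2}, \emph{the domain is pseudoconvex if and only if no metric on this distribution has a strictly abnormal geodesic}. If $M$ is real-analytic, pseudoconvexity is also equivalent to the measure contraction property for the sub-Riemannian metric induced by $\mathbb C^2$.
\end{example}

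Section \ref{sec:parity} sets up the variations that we use and contains the proofs of Theorem \ref{thm:parity} and Corollary \ref{cor:psc}. Theorem \ref{thm:rank2} is proved in Section \ref{sec:rank2}, and Theorem \ref{thm:mcp} in Section \ref{sec:mcp}.

\section{Preliminaries and proof of Theorem \ref{thm:parity}}\label{sec:parity}

Let $\g:[0,L]\to M$ be an injective horizontal curve of unit speed. Near its image there is an orthonormal frame $X_1,\dots,X_r$ of $\D$. Let $u$ be the control of $\g$. A \emph{variation field} is the derivative at $\e=0$ of the curves that start at $\g(0)$ with controls $u+\e v$, where $v\in L^\infty$. The space of variation fields does not depend on the metric. We use the usual description of extremals by Lagrange multipliers \cite[Chapter 8]{ABB}:
\begin{itemize}
\item $\g$ is abnormal if and only if the final values of the variation fields do not fill $T_{\g(L)}M$;
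\item $\g$ is normal if and only if the first variation of the length vanishes on every variation field with final value zero.
\end{itemize}

In the rest of this section $\D=\ker\zeta$ has corank one. Fix a vector field $Z$ with $\zeta(Z)=1$, and define the skew-symmetric matrix of functions
\[
\Omega_{ab}:=\zeta([X_a,X_b])=-d\zeta(X_a,X_b).
\]
When $r=2$ we write $B:=\Omega_{12}$. It is the coefficient of $\zeta\wedge d\zeta$ with respect to a local volume form.

For each $x$, the map $(v,z)\mapsto\Psi(x,v,z):=e^{X_v}(e^{zZ}x)$ is a diffeomorphism near $0\in\R^r\times\R$. For a Lipschitz map $\phi:[0,L]\to\R^r$, let $\|\phi\|:=\|\phi\|_\infty+\|\dot\phi\|_\infty$. When $\|\phi\|$ is small, the curve $\g_\phi:=\Psi(\g,\phi,z)$ is horizontal if and only if
\begin{equation}\label{eq:z}
\dot z=\mathsf a(\g,\phi,z)\cdot u+\mathsf b(\g,\phi,z)\cdot\dot\phi,
\end{equation}
where
\[
\mathsf a\cdot u:=-\frac{\zeta(\partial_x\Psi\, X_u)}{\zeta(\partial_z\Psi)},\qquad
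\mathsf b\cdot h:=-\frac{\zeta(\partial_v\Psi\, h)}{\zeta(\partial_z\Psi)}.
\]
The maps $\mathsf a,\mathsf b$ are smooth and vanish at $(v,z)=0$. With $z(0)=0$, equation \eqref{eq:z} therefore takes the form
\begin{equation}\label{eq:zlin}
\dot z=\mathsf a(\g,\phi,0)\cdot u+\mathsf b(\g,\phi,0)\cdot\dot\phi+\big(\mathsf c(t)+O(\|\phi\|)\big)z,
\end{equation}
where $\mathsf c:=\partial_z\mathsf a(\g,0,0)\cdot u$ is bounded. We set $w(t):=\exp\int_t^L\mathsf c$.

The control of $\g_\phi$ is a smooth function of $(\g,u,\phi,\dot\phi,z)$. Hence
\begin{equation}\label{eq:len}
\len(\g_\phi)=L+\ell(\phi)+O(\|\phi\|^2)
\end{equation}
with $\ell$ linear. The variation fields are the fields $X_\phi+z_1Z$ with $\phi(0)=0$, where $z_1$ is the part of $z$ that is linear in $\phi$. Let $\mathcal L$ be the space of Lipschitz maps $\phi$ that vanish at $0$ and at $L$. By the criteria above, if $\g$ is abnormal and not normal, then
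\begin{equation}\label{eq:strict}
z_1(L)=0\ \text{ for all }\phi\in\mathcal L,\qquad\text{and}\qquad \ell\not\equiv0\ \text{ on }\mathcal L.
\end{equation}

We need one more identity. Take a smooth family of horizontal curves $s\mapsto\Sigma(s,\e)$, with $\partial_s\Sigma=X_v$ at $\e=0$, and write $\partial_\e\Sigma(s,0)=X_{h(s)}+y(s)Z$. Since $\zeta(\partial_s\Sigma)\equiv0$,
\begin{equation}\label{eq:ruled}
y'=d\zeta(X_v,\partial_\e\Sigma)=-\Omega(v,h)+y\,d\zeta(X_v,Z).
\end{equation}

\begin{lemma}\label{lem:jet}
Let $s(x)\geq m\geq2$. Define a $2$-form $\Theta_x$ and a $1$-form $\alpha_x$ on $\R^r$, whose values at the point $v$ are
\[
\Theta_x^v:=\tfrac1{(m-2)!}(X_v^{m-2}\Omega)(x),\qquad \alpha_x(v):=\Theta_x^v(v,\cdot).
\]
Then, with locally uniform remainders:
\begin{itemize}
\item[(i)] $\Omega(e^{X_v}x)=\Theta_x^v+O(|v|^{m-1})$ and $(m-2)!\,\alpha_x(v)\cdot u=\zeta(\ad_{X_v}^{m-1}X_u)(x)$;
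\item[(ii)] if $s(x)=m$, then $d\alpha_x=m\Theta_x\neq0$;
\item[(iii)] $\mathsf a(x,v,0)=\frac{\alpha_x(v)}{m-1}+O(|v|^m)$ and $\mathsf b(x,v,0)=\frac{\alpha_x(v)}{m}+O(|v|^m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal I_j$ be the ideal generated by the horizontal derivatives of order less than $j$ of the entries of $\Omega$, with $\mathcal I_0=0$. For $Y=fZ+\sum y_bX_b$ we have
\[
\zeta([X_a,Y])=X_af+f\,\zeta([X_a,Z])+\textstyle\sum_b y_b\Omega_{ab}.
\]
By induction,
\[
\zeta\big(\ad_{X_{a_1}}\cdots\ad_{X_{a_j}}[X_b,X_c]\big)\equiv X_{a_1}\cdots X_{a_j}\Omega_{bc}\mod\mathcal I_j.
\]
Thus $s(x)\geq m$ if and only if $\mathcal I_{m-2}$ vanishes at $x$, and (i) follows.

The bracket $[X_a,X_b]$ is $\Omega_{ab}Z$ plus a horizontal field. So permuting $a_1,\dots,a_j$ changes $X_{a_1}\cdots X_{a_j}\Omega_{bc}$ by an element of $\mathcal I_j$. The derivatives of order $m-2$ at $x$ are therefore symmetric, and $\Theta_x\neq0$ if $s(x)=m$. By the Jacobi identity, the cyclic sum of $X_a\Omega_{bc}$ lies in $\mathcal I_1$. Differentiating $m-3$ times shows that $\Theta_x$ is closed; for $m=2$ this is obvious. Cartan's formula for the Euler field gives (ii).

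For (iii), apply \eqref{eq:ruled} on $0\leq s\leq 1$ to the families $e^{sX_v}(e^{\e X_u}x)$ and $e^{sX_{v+\e u}}x$, with $|u|=1$. In both cases $y(0)=0$. We have $h(s)=u+O(|v|)$ in the first case and $h(s)=su+O(|v|)$ in the second. By (i), up to $O(|v|^m)$, the value $-y(1)$ is $\alpha_x(v)\cdot u$ times $\int_0^1s^{m-2}ds$ and $\int_0^1s^{m-1}ds$, respectively. Finally, $\zeta(\partial_z\Psi)=1+O(|v|)$.
\end{proof}

Taking $m=2$ gives $z_1(L)=\int w\,\Omega(\phi,u)\,dt$. In particular, in dimension three, $\g$ is abnormal if and only if $B\circ\g\equiv0$.

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Lemma \ref{lem:jet} applies at every point of $\g$ with $m=\min s\circ\g$. Set $P_t(v):=\alpha_{\g(t)}(v)\cdot u(t)$. This is a positive multiple of the polynomial in the statement. We define an integer $k$ and a functional $F$ on $\mathcal L$ as follows.
\begin{itemize}
\item[(a)] If $P_t\neq0$ on a set of positive measure, then $k:=m-1$ and
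\[
F(\phi):=\frac1{m-1}\int_0^Lw\,P_t(\phi)\,dt.
\]
\item[(b)] Otherwise, let $Q_t$ be the term of degree $m$ in the Taylor expansion of $v\mapsto\mathsf a(\g(t),v,0)\cdot u(t)$. Then $k:=m$ and
\[
F(\phi):=\int_0^Lw\,\Big(Q_t(\phi)+\frac1m\,\alpha_{\g(t)}(\phi)\cdot\dot\phi\Big)dt.
\]
\end{itemize}
In both cases $F$ is homogeneous of degree $k$, and it is additive on maps with disjoint supports. By \eqref{eq:zlin} and Lemma \ref{lem:jet}(iii), the solution of \eqref{eq:z} associated with $\e\phi$ satisfies
\begin{equation}\label{eq:lead}
z_{\e\phi}(L)=\e^kF(\phi)+O(\e^{k+1}),
\end{equation}
uniformly for bounded $\|\phi\|$.

\emph{Step 1: values of $F$.} In case (a), let $t_0\in(0,L)$ be a Lebesgue point of $u$ with $P_{t_0}(v)\neq0$. Take $\phi=\chi((t-t_0)/\delta)v$, where $\chi\geq0$ is a bump function. For small $\delta$, the number $F(\phi)$ has the sign of $P_{t_0}(v)$.

In case (b), let $t_0\in(0,L)$ satisfy $s(\g(t_0))=m$. Such times form a non-empty open set, since $s$ is upper semicontinuous. By Lemma \ref{lem:jet}(ii) there is a smooth loop $\psi:[0,1]\to\R^r$, based at $0$, with $\int_\psi\alpha_{\g(t_0)}\neq0$. Take $\phi=\psi((t-t_0)/\delta)$, extended by zero. Then $F(\phi)\to\frac{w(t_0)}m\int_\psi\alpha_{\g(t_0)}$ as $\delta\to0$. Reversing $\psi$, we see that $F$ takes both signs.

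In either case, there are $\phi_1,\phi_2,\phi_3\in\mathcal L$ with disjoint supports and $F(\phi_i)\neq0$. By \eqref{eq:strict} and \eqref{eq:lead}, it follows that $k\geq2$.

\emph{Step 2: $F$ does not take both signs on $\{\ell<0\}$.} Suppose that it does, at $\phi_+$ and $\phi_-$. By \eqref{eq:lead}, for every small $\e>0$ there is $\phi$ on the segment $[\phi_-,\phi_+]$ with $z_{\e\phi}(L)=0$. The curve $\g_{\e\phi}$ has the same end-points as $\g$. Since $\ell$ is bounded above by a negative constant on the segment, $\g_{\e\phi}$ is shorter than $\g$ by \eqref{eq:len}. This is a contradiction.

\emph{Step 3: conclusion.} Recall that $\ell\not\equiv0$. Suppose that $k$ is odd. By Step 2, $F$ has opposite weak signs on the two sides of $\ker\ell$, so $F=0$ on $\ker\ell$. Rescale so that $F(\phi_i)=1$. Evaluating $F$ at $\ell(\phi_j)\phi_i-\ell(\phi_i)\phi_j\in\ker\ell$ gives $\ell(\phi_i)=\ell(\phi_j)$. Then $\phi_1+\phi_2-2\phi_3$ lies in $\ker\ell$, but there $F=2-2^k\neq0$.

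Hence $k$ is even. Now Step 2 and $F(-\phi)=F(\phi)$ show that $F$ does not take both signs on $\mathcal L$. By Step 1 we are in case (a), so $m=k+1$ is odd, and the polynomials $P_t$ have one and the same sign for almost every $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:psc}]
The first claim follows from Theorem \ref{thm:parity}. It remains to recall why the step $m=s(x)$ is even in the two examples. In both, there is a local complex structure $J$ on $\D$ such that $\Omega$ is $J$-invariant and, for a suitable sign of $\zeta$, $\Omega(h,Jh)\geq0$ for all $h$. By Lemma \ref{lem:jet}(i), every $\Theta_x^v$ has the same two properties with respect to $J_x$. If $m$ were odd, then $\Theta_x^{-v}=-\Theta_x^v$ would force $\Theta_x=0$, against Lemma \ref{lem:jet}(ii).
\end{proof}

\section{Proof of Theorem \ref{thm:rank2}}\label{sec:rank2}

We begin with a normal form that covers all of case (B).

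\begin{lemma}\label{lem:nf}
In case (B), with $n=\dim M$, there are an even integer $k\geq2$ and local coordinates $(x_1,x_2,x_3,y)\in\R^3\times\R^{n-3}$, centered at some point, in which $\D$ is spanned by
\[
X_1=\partial_1,\qquad X_2=\partial_2+x_1^k\,\partial_3+x_1\,h\cdot\partial_y,
\]
for a smooth map $h$ with values in $\R^{n-3}$.
\end{lemma}

\begin{proof}
Let $n=3$. Let $S\neq\emptyset$ be the set of points in every neighborhood of which $B$ takes both signs. Choose $p\in S$ with the least step $m$; then $m\geq3$. By upper semicontinuity, all points of $S$ near $p$ have step $m$. By Lemma \ref{lem:jet}(ii), we may assume that $X_1^{m-2}B(p)\neq0$. Near $p$, the set $\Sigma:=\{X_1^{m-3}B=0\}$ is then a surface, transverse to $X_1$, that contains $S$.

The set $\{B=0\}$ is nowhere dense and neither side of $\Sigma$ meets $S$. So $B$ has one weak sign on each side. These signs are opposite, because $p\in S$. It follows that $S=\Sigma$ near $p$.

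Choose coordinates with $X_1=\partial_1$, $\Sigma=\{x_1=0\}$, and $\D\cap T\Sigma=\R\partial_2$. Then $\D=\ker(dx_3-\psi\,dx_2)$ with $\psi=0$ on $\Sigma$. Since the step is $m$ on $\Sigma$, the functions $\partial_1\psi$, $B$ and $x_1^{m-2}$ agree up to non-vanishing factors. Thus $k:=m-1$ is even and $\psi=\pm\tilde x_1^{\,k}$ for a new coordinate $\tilde x_1$. Changing the sign of $x_3$ if needed, we obtain the claim.

Let $n\geq4$. On an open set, $X_1,X_2,[X_1,X_2]$ are independent, and their span is not involutive. After a change of frame, $[X_1,[X_1,X_2]]$ lies outside this span at some point. Take coordinates $(a,q)\in\R\times\R^{n-1}$ centered there, in which $\D$ is spanned by $\partial_a$ and $Y=Y(a,q)\cdot\partial_q$. The vectors $Y,\partial_aY,\partial_a^2Y$ are independent at $0$. Choose a covector $p_0$ that annihilates the first two and is positive on the third.

For $(q,p)$ near $(0,p_0)$, the function $a\mapsto p\cdot Y(a,q)$ has a non-degenerate local minimum near $0$. Its value $H(q,p)$ is smooth, with $H(0,p_0)=0$ and $\partial_pH(0,p_0)=Y(0)\neq0$. The method of characteristics gives a function $x_3(q)$ with $H(q,dx_3)=0$, $x_3(0)=0$ and $dx_3(0)=p_0$. Let $a^*(q)$ be the corresponding minimum point. The field $Y(a^*(q),q)$ has $x_3$ as a first integral, so it equals $\partial_2$ in suitable coordinates $(x_2,x_3,y)$ on $\R^{n-1}$.

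Divide $Y$ by $Yx_2$. Then $Yx_3$ is $(a-a^*)^2$ times a positive function, so it equals $x_1^2$ for a coordinate $x_1$ that replaces $a$. Moreover, $Yy=0$ where $x_1=0$. This is the claim with $k=2$.
\end{proof}

Let $\Gamma$ be the $x_2$-axis in these coordinates. It is abnormal, since $dx_3$ vanishes on all its variation fields. The next lemma is a version of the estimate of \cite[Section 7.1]{LS} with a free final point.

\begin{lemma}\label{lem:LS}
For every metric $g$ there are $\tau_0,C>0$ and a smooth function $f$, equal on $\Gamma$ to the signed arc-length from $0$, with the following property. Let $\omega:[0,\tau]\to M$ be horizontal of unit speed, with $\tau\leq\tau_0$, $\omega(0)\in\Gamma$ and $|\omega(0)|\leq\tau_0$. Set
\[
\beta:=\max|\omega_1|,\qquad J:=\int_0^\tau\omega_1^k\,dt,\qquad E:=\tau-f(\omega(\tau))+f(\omega(0)).
\]
Then $\omega$ stays within Euclidean distance $C\beta$ of $\Gamma$, we have $df(\dot\omega)\leq1+C\beta$, and
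\begin{equation}\label{eq:LS}
\beta^{k+1}\leq CJ,\qquad J\leq C\big(|\omega_3(\tau)|+\beta^k\max\{E,0\}\big).
\end{equation}
The same $\tau_0$ and $C$ serve for all metrics near $g$.
\end{lemma}

\begin{proof}
Choose $f=f_0(x_2)+x_1f_1(x_2)$ with $f(0)=0$ and with $df=g(X_2,\cdot)/|X_2|$ on $\D$ along $\Gamma$. The form of $X_2$ gives $|x_3|+|y|\leq C\beta$ along $\omega$. Since $df|_\D$ has norm $1$ on $\Gamma$, we get $df(\dot\omega)\leq1+C\beta$. The first inequality in \eqref{eq:LS} holds because $\omega_1$ is uniformly Lipschitz and $\omega_1(0)=0$.

There is $c>0$ such that, near the origin, every unit horizontal vector with $df>1-c$ has $dx_2\geq c$. Let $I$ be the set of times at which $\dot\omega_2<c$. Then
\[
E=\int_0^\tau(1-df(\dot\omega))\,dt\geq c|I|-C\beta\tau .
\]
Since $k$ is even,
\[
\omega_3(\tau)=\int_0^\tau\omega_1^k\dot\omega_2\,dt\geq cJ-C\beta^k|I|\geq cJ-C\beta^k\max\{E,0\}-C\tau\beta^{k+1}.
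\]
For small $\tau_0$, the last term is absorbed by $cJ/2$. All constants are locally uniform in $g$.
\end{proof}

\begin{lemma}\label{lem:notnormal}
Let $\g$ be a smooth embedded compact horizontal arc. The metrics for which its arc-length parametrization is not normal form an open dense set.
\end{lemma}

\begin{proof}
Openness follows from the criterion in Section \ref{sec:parity}. Suppose that $\g$ is normal for $g$. The controls that are pointwise orthogonal to $u$ form a space of infinite dimension. So there is one, $v\neq0$, whose variation field $Y$ has final value zero.

The field $Y$ is not everywhere tangent to $\g$. Indeed, $Y=a\dot\g$ would give $v=\dot au+a\dot u$, hence $\dot a=0$, $a=0$ and $v=0$. So there is a compactly supported function $\varphi$ that vanishes on $\g$ and satisfies $\int d\varphi(Y)\,dt=1$. For the metric $e^{2\e\varphi}g$, the first variation of the length along $Y$ equals $\e$.
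\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank2}]
\emph{Case (B).} Consider a short arc of $\Gamma$ near $0$, oriented by $x_2$. A curve $\omega$ with the same end-points and no greater length has $E\leq0$ and $\omega_3(\tau)=0$. By \eqref{eq:LS} we get $\beta=0$, so $\omega$ runs along $\Gamma$. The arc is therefore a geodesic, for $g$ and for all nearby metrics. The normal form is preserved by translations in $x_2$, so the same holds near every point of $\Gamma$. The last claim of (B) follows from Lemma \ref{lem:notnormal}.

\emph{Case (A).} All geodesics are normal by Corollary \ref{cor:psc}. A curve that is locally geodesic for one metric thus contains a smooth embedded arc. By Lemma \ref{lem:notnormal} and Baire's theorem, there is a metric for which no subarc of this arc is normal. For that metric, the curve is not locally geodesic.

It remains to exclude abnormal geodesics for a residual set of metrics. Cover $M$ by countably many domains of frames. Let $\g$ be an abnormal geodesic and let $m\geq3$ be its least step. On a subarc where the step is $m$, some horizontal derivative $G$ of $B$ of order $m-3$ vanishes, while $dG|_\D\neq0$. So a subarc of $\g$ lies in one of countably many compact pieces $\Sigma$ of surfaces transverse to $\D$, which do not depend on the metric. We may assume that each piece lies in a chart where $\Sigma\subset\{x_1=0\}$ and $\D$ is spanned by $\partial_1$ and $\partial_2+\psi\partial_3$, with $\psi=0$ on $\{x_1=0\}$. Let $g_{ij}$ be the coefficients of $g$ in this frame.

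The subarc is a segment in the direction $\partial_2$, and $\partial_1\psi=0$ on it. So $\xi(t)\partial_1$ is a variation field for every test function $\xi$. As the subarc is normal, the function
\[
\kappa_g:=g_{22}^{-1/2}\big(\partial_1\sqrt{g_{22}}-\partial_2(g_{12}/\sqrt{g_{22}})\big)\big|_{x_1=0}
\]
vanishes on it. Now consider the metrics for which $\kappa_g,\partial_2\kappa_g,\partial_2^2\kappa_g$ have no common zero on $\Sigma$. They form an open set, and this set is dense. Indeed, multiplying $g$ near $\Sigma$ by $e^{2x_1\varphi(x_2)}$ adds $\varphi$ to $\kappa_g$. Among the polynomials $\varphi$ of degree at most two, those that produce a common zero form a smooth image of $\Sigma$, hence a null set in $\R^3$. We conclude by intersecting over all pieces $\Sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:mcp}}\label{sec:mcp}

The space $(M,d,\mm)$ satisfies $\MCP(0,N)$ if the following holds \cite{Ohta}. For every point $p$ and every Borel set $A$ with $0<\mm(A)<\infty$, there is a random constant-speed minimizing curve $\omega:[0,1]\to M$ such that $\omega(0)=p$, the point $\omega(1)$ is uniformly distributed in $A$, and
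\begin{equation}\label{eq:mcp}
t^N\,\mm(A)\,\mathbb P(\omega(t)\in A')\leq\mm(A')
\end{equation}
for all $t\in[0,1]$ and all Borel sets $A'$. In $\MCP(K,N)$, the factor $t^N$ is replaced by a weight that also depends on the length of $\omega$. We only need to know that this weight has a positive lower bound for $t\geq1/2$ and short curves. We write $d_p:=d(p,\cdot)$.

\begin{proof}[Proof of Theorem \ref{thm:mcp}(ii)]
We use Lemmas \ref{lem:nf} and \ref{lem:LS}, with $p=0$. We take $\tau_0$ so small that the closed ball of radius $\tau_0$ at $p$ is compact. For small $\e>0$, let
\[
A_\e:=\big\{d_p<\tfrac{\tau_0}2+\e,\quad d_p-f<\e,\quad |x_3|<\e^{k+1}\big\}.
\]
By \eqref{eq:LS}, a geodesic from $p$ to a point of $A_\e$ has $\beta\leq C\e$ and $J\leq C\e^{k+1}$. Along it we have $|x_3|\leq CJ$, and $d_p-f$ decreases by at most $C\beta$. So the geodesic is contained in $A_{C_1\e}$, for a fixed $C_1$. For small $\delta>0$, set
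\[
A':=A_{C_1\e}\cap\big(\{|x_1|\leq\delta\e\}\cup\{d_p\leq\delta\}\big).
\]
A geodesic as above lies in $A'$ if its length is at most $\delta$. Otherwise, by the bound on $J$, the fraction of time that it spends outside $A'$ is at most $C\e\delta^{-k-1}$. This is less than $1/4$ for small $\e$. If $\MCP(K,N)$ holds, integration over $t\in[1/2,1]$ gives $\mm(A_\e)\leq C\mm(A')$.

On the other hand, there is a fixed $C_2$ such that $A_{C_2\e}$ contains at least $c/\delta$ disjoint translates of each of the two parts of $A'$. For the first part, translate in $x_1$ by at most $\e$. For the second, translate in $x_2$ by positive amounts smaller than a fixed small constant. Such a translation is realized by moving along $\partial_1$ to $\{x_1=0\}$, then along $\partial_2$, and then back along $\partial_1$. This horizontal path stays within $C\e$ of $\Gamma$, so it increases $d_p-f$ by at most $C\e$.

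We obtain $\mm(A_\e)\leq C\delta\,\mm(A_{C_2\e})$ for all $\e<\e(\delta)$, with $C$ independent of $\delta$. Hence $\mm(A_\e)$ decays faster than every power of $\e$. This is impossible, because $A_\e$ contains the sub-Riemannian ball of radius $c\e$ at $p$.
\end{proof}

From now on we assume the hypotheses of part (i). Cover $M$ by finitely many open sets $U$, each with an analytic orthonormal frame $X_1,X_2$ and analytic $Z,\zeta$ defined near $\overline U$, such that $B\geq0$. Fix a small $L_0\leq1$ such that every ball of radius $10L_0$ lies in one of these sets. Unless stated otherwise, the constants $c,C>0$ depend only on these data.

Let $\g:[0,L]\to U$, with $L\leq L_0$, be a geodesic that is not abnormal, and let $\lambda$ be its normal lift. The curve is analytic, so $B\circ\g$ vanishes on no interval. Write $u=(\cos\theta,\sin\theta)$, $\nu=(-\sin\theta,\cos\theta)$ and $\mu=\langle\lambda,Z\rangle$. The Hamilton equations give
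\begin{equation}\label{eq:ham}
\dot\theta=\langle\lambda,[X_1,X_2]\rangle=a(\g,\theta)+\mu B(\g),\qquad|\dot\mu|\leq C(1+|\mu|),
\end{equation}
where $a$ is analytic on $U\times S^1$. Set $\Lambda:=1+\max|\mu|$. Since $L_0$ is small, $|\mu|\geq\Lambda/2$ on $[0,L]$ whenever $\Lambda$ is large.

We first compute the effect of displacing $\g$ in the direction $\nu$.

\begin{lemma}\label{lem:var}
Let $I=[t',t'']\subset[0,L]$, let $\xi:I\to\R$ be Lipschitz, and suppose that $\phi=\xi\nu$ satisfies $\|\phi\|\leq c$. Let $z$ solve \eqref{eq:z} and vanish at a given end of $I$, and let $\bar\mu$ be the value of $\mu$ at the other end. There is $w_0:I\to[\frac23,\frac32]$, independent of $\xi$, such that
\begin{align}
z(t'')-z(t')&=-\int_I\int_0^{\xi(t)}\big(w_0(t)+O(\|\phi\|)\big)\,B\big(e^{sX_{\nu(t)}}\g(t)\big)\,ds\,dt,\label{eq:flux}\\
\len(\g_\phi)-|I|&=-\bar\mu\int_Iw_0\,B(\g)\,\xi\,dt+O\Big(\int_I\big(|\phi|^2+|\dot\phi|^2\big)dt\Big).\label{eq:cost}
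\end{align}
\end{lemma}

\begin{proof}
The curves $s\mapsto e^{sX_{\nu(t)}}\g(t)$ are horizontal. Apply \eqref{eq:ruled} to this family, with $t$ as the parameter. For $s$ between $0$ and $\xi(t)$ we have $h(s)=u+O(\|\phi\|)$. Moreover, $\Omega(\nu,u)=-B$. So the source term in \eqref{eq:zlin} is
\[
-\frac{y(\xi)}{\zeta(\partial_z\Psi)}=-\int_0^\xi\big(1+O(\|\phi\|)\big)B\big(e^{sX_\nu}\g\big)\,ds .
\]
Variation of constants gives \eqref{eq:flux}. Along a normal curve, the first variation of the length is the increment of $\langle\lambda,X_\phi+z_1Z\rangle=\mu z_1$. This is the linear term in \eqref{eq:cost}. For the remainder, apply Taylor's formula to the speed of $\g_\phi$. By \eqref{eq:z} and Gronwall's lemma, both $z^2$ and $z-z_1$ are $O(\int_I(|\phi|^2+|\dot\phi|^2))$.
\end{proof}

Next we attach a scale to each point of $\g$. On $U\times S^1$, consider the fields
\[
\sT:=X_u+a\,\partial_\theta,\qquad \sV:=\partial_\theta,\qquad \sN:=X_\nu .
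\]
By \eqref{eq:ham}, the curve $\bar\g:=(\g,\theta)$ has velocity $\sT+\mu B\sV$. We have $\sV B=0$ and
\begin{equation}\label{eq:br}
[\sV,\sT]=\sN+(\partial_\theta a)\sV,\qquad[\sV,\sN]=-\sT+a\sV,\qquad[\sT,\sN]\in BZ+\operatorname{span}\{\sT,\sV,\sN\}.
\end{equation}
Give $\sT,\sV,\sN$ the bidegrees $(1,0)$, $(0,1)$, $(1,1)$. For a word $W$ in these fields, of bidegree $(i,j)$, and for $\rho,\eta\in[0,1]$, put $\widehat W:=\rho^i\eta^jW$. The empty word is allowed. The reader may think of $\rho$ as a length and of $\eta$ as an angle.

\begin{lemma}\label{lem:noether}
There is an integer $D$ with the following property. Set
\[
\mathcal N(y,\rho,\eta):=\sum_{W:\,i+j\leq D}|\widehat WB(y)|,\qquad y\in \overline U\times S^1 .
\]
Then every word satisfies $|\widehat WB|\leq C_W\mathcal N$. If $i+j>D$, then $|\widehat WB|\leq C_W(\rho+\eta)\mathcal N$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of analytic germs at a point. The polynomial ring $\mathcal O[\rho,\eta]$ is Noetherian. So the ideal generated by all the $\widehat WB$ is generated by those with $i+j\leq D$, for some $D$. Comparing bidegrees, each $WB$ is an $\mathcal O$-linear combination of functions $W'B$ with $i'\leq i$, $j'\leq j$ and $i'+j'\leq D$. The finitely many relations with $i+j\leq D+2$ hold on a common neighborhood. By differentiation they yield such relations for all words on that neighborhood. We conclude by compactness.
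\end{proof}

For $t\in[0,L]$ and $r\in[0,L]$, define
\[
\eta_t(r):=\Lambda r\sum_{i\leq D}r^i|\sT^iB(\bar\g(t))|,\qquad
\sigma_t(r):=\Lambda r\sum_{\substack{W:\,i+j\leq D\\ j\geq1}}r^i\,\eta_t(r)^{j-1}|WB(\bar\g(t))|.
\]
These functions are continuous and non-decreasing in $r$, and they vanish at $r=0$. Let $\rho=\rho(t)$ be the least $r$ such that
\[
\max\{r/L,\ \eta_t(r),\ \sigma_t(r)\}=1 .
\]
The \emph{parameters at $t$} are $\rho$, $\eta:=\eta_t(\rho)$, $\sigma:=\sigma_t(\rho)$ and $b:=\mathcal N(\bar\g(t),\rho,\eta)$. We have $\eta>0$. Otherwise, by Lemma \ref{lem:noether}, $B$ would vanish on the orbit of $\sT$ through $\bar\g(t)$, and $\bar\g$ would follow this orbit. By definition,
\begin{equation}\label{eq:scale}
\eta\leq\Lambda\rho b=(1+\sigma)\eta\leq2\eta.
\end{equation}

\begin{lemma}\label{lem:scale}
There is $c_0\in(0,1)$ with the following property. Let $\rho,\eta,b$ be the parameters at $t_0$, and let $t\in[0,L]$ satisfy $|t-t_0|\leq c_0\rho$. Then:
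\begin{itemize}
\item[(i)] $|\dot\theta(t)|\leq C/\rho$, and $|\widehat WB(e^{s\widehat\sN}\bar\g(t))|\leq C_We^{C|s|}b$ whenever $\rho|s|\leq L_0$;
\item[(ii)] $\rho(t)\geq\rho/5$.
\end{itemize}
Moreover, let $\chi(\tau):=\tau(c_0-\tau)$ on $[0,c_0]$. If $t_0+c_0\rho\leq L$, then
\begin{itemize}
\item[(iii)] $\int_0^{c_0}B(\g(t_0+\rho\tau))\,\chi(\tau)\,d\tau\geq cb$.
\end{itemize}
\end{lemma}

\begin{proof}
In the time $\tau=(t-t_0)/\rho$, the velocity of $\bar\g$ is
\begin{equation}\label{eq:vel}
\widehat\sT+\kappa\widehat\sV,\qquad\text{where}\quad\kappa:=\rho\mu B/\eta,\quad|\kappa|\leq2B/b .
\end{equation}
By Lemma \ref{lem:noether}, the derivatives of $\mathcal N(\cdot,\rho,\eta)$ along $\widehat\sT,\widehat\sV,\widehat\sN$ are bounded by $C\mathcal N$. Also, $|\kappa|\leq4$ as long as $\mathcal N\leq2b$. By Gronwall's lemma, $\mathcal N(\bar\g(t),\rho,\eta)\leq2b$ for $|\tau|\leq c_0$, and (i) follows. Together with \eqref{eq:scale}, this bound gives $\eta_t(\rho/5)\leq4\eta/5$ and $\sigma_t(\rho/5)\leq4/5$, which proves (ii).

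For (iii), consider the functions $f_i:=\widehat\sT^iB(\bar\g)/b$ of $\tau\in[0,c_0]$. Each is bounded and Lipschitz, with uniform constants. By \eqref{eq:vel} and \eqref{eq:scale},
\[
|f_i'-f_{i+1}|\leq C_if_0,\qquad\sum_{i\leq D}|f_i(0)|\geq\tfrac12 .
\]
If (iii) failed for every $c$, we would find limit functions with these properties and with $f_0\equiv0$. Then all the $f_i$ would vanish, a contradiction.
\end{proof}

The next lemma shows that a large displacement changes the end-point at least cubically, on \emph{either} side of the curve.

\begin{lemma}\label{lem:cubic}
Consider a sequence of geodesics as above and of times $t_0$, with $t_0+c_0\rho\leq L$, whose parameters satisfy $\sigma=1$ and $\rho,\eta\to0$. Along a subsequence, the functions $B(e^{s\widehat\sN}\bar\g(t_0+\rho\tau))/b$ converge, locally uniformly on $[0,c_0]\times\R$, to a function $\Phi(\tau,s)$. There is $c_\Phi>0$ such that, for both signs and all large $R$,
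\[
\int_0^{c_0}\int_0^{R\chi(\tau)}\Phi(\tau,\pm s)\,ds\,d\tau\geq c_\Phi R^3 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:scale}(i), we may assume that $\widehat WB(\bar\g(t_0+\rho\tau))/b$ converges uniformly to a function $f_W(\tau)$, for every word $W$. By Taylor's formula and the last claim of Lemma \ref{lem:noether}, the limit $\Phi$ exists and equals the finite sum $\sum_jf_{\sN^j}(\tau)s^j/j!$.

We claim that $\Phi$ depends on $s$. Insert one of the relations \eqref{eq:br} in a word applied to $B$, and expand by the Leibniz rule. Apart from the term $\sN$ in $[\sV,\sT]$, we only get bounded multiples of functions $W'B$ of strictly smaller bidegree. For the term $BZ$, this is due to the factor $B$. All these contributions disappear in the limit. So, in computing $f_W$, we may use the rules $[\sV,\sT]=\sN$ and $[\sV,\sN]=[\sT,\sN]=0$.

Since $\sV B=0$, every $f_W$ with $j\geq1$ is then a multiple of some $f_{\sT^l\sN^j}$. By \eqref{eq:vel},
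\[
|f_{\sT^l\sN^j}'-f_{\sT^{l+1}\sN^j}|\leq4l\,|f_{\sT^{l-1}\sN^{j+1}}| .
\]
If $f_{\sN^j}\equiv0$ for all $j\geq1$, induction on $l$ gives $f_W\equiv0$ for all words with $j\geq1$. But $\sigma=1$ means that the numbers $|f_W(0)|$ with $j\geq1$ and $i+j\leq D$ add up to $1/2$. This proves the claim.

Thus $\Phi$ is a polynomial in $s$ of positive degree, with continuous coefficients. Since $\Phi\geq0$, the degree is even, so it is at least two. The leading coefficient is non-negative and not identically zero. The estimate follows.
\end{proof}

So far we have not used that $\g$ minimizes the length. We use it now.

\begin{proposition}\label{prop:scale}
There is $c>0$ such that $\rho(0)\geq cL$ for every non-abnormal geodesic of length $L\leq L_0$.
\end{proposition}

\begin{proof}
Suppose that $\rho(0)/L\to0$ along a sequence of geodesics. We omit the index of the sequence. Put $t_0=0$, $t_{i+1}=t_i+c_0\rho(t_i)$ and $I_i=[t_i,t_{i+1}]$, and let $\rho_i,\eta_i,\sigma_i,b_i$ be the parameters at $t_i$. We have $\rho_{i+1}\leq5\rho_i$: if $\rho_{i+1}\geq\rho_i$, this is Lemma \ref{lem:scale}(ii) applied at $t_{i+1}$. So we can choose integers $q\to\infty$ with $t_q/L\to0$.

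For $i<q$ we then have $1=\max\{\eta_i,\sigma_i\}\leq C\Lambda\rho_i$. Hence $\Lambda\to\infty$, and $|\mu|\geq\Lambda/2$. Let $\varsigma$ be the sign of $\mu$. Set $e_i:=\rho_i\eta_i^2$. By \eqref{eq:scale},
\[
e_i\leq\Lambda\rho_i^2\eta_ib_i\leq2e_i .
\]
Let $*$ be an index $i<q$ with the least $e_i$, and let $\mathcal E$ be the sum of the other $e_i$. Then $\mathcal E/e_*\to\infty$.

\emph{The cut.} On each $I_i$ with $i\neq*$, take
\[
\xi(t)=\varsigma\,\delta\,\rho_i\eta_i\,\chi\big((t-t_i)/\rho_i\big),\qquad0\leq\delta\leq\delta_0 .
\]
By Lemma \ref{lem:scale}(i), we have $|\phi|+|\dot\phi|\leq C\delta\eta_i$ on $I_i$, and $B$ varies by at most $C\delta b_i$ along each segment that occurs in \eqref{eq:flux}. Fix $\delta_0$ small. By Lemmas \ref{lem:var} and \ref{lem:scale}(iii), the cut contributes at most $-c\delta\mathcal E$ to the change of length. Its contribution to \eqref{eq:flux} has sign $-\varsigma$, and its size lies between $c\delta\mathcal E/\Lambda$ and $C\delta\mathcal E/\Lambda$.

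We correct the end-point on $I_*$. After passing to a subsequence there are two cases. In each, we first fix a large $R$ and then go far enough in the sequence.

\emph{The correction when $\eta_*\to0$.} Here $\sigma_*=1$, so Lemma \ref{lem:cubic} applies. On $I_*$ take
\[
\xi(t)=-\varsigma R\,\rho_*\eta_*\,\chi\big((t-t_*)/\rho_*\big).
\]
There $|\phi|+|\dot\phi|\leq CR\eta_*\to0$. This piece contributes at most $CR^2e_*$ to the change of length. Its contribution to \eqref{eq:flux} has sign $\varsigma$, and its size lies between $c\,c_\Phi R^3e_*/\Lambda$ and $C_Re_*/\Lambda$.

Solve \eqref{eq:z} with $z(0)=0$. Since $\mathcal E/e_*\to\infty$, the number $z(t_q)$ has opposite signs for $\delta=0$ and $\delta=\delta_0$. So it vanishes for some $\delta$, and this $\delta$ satisfies $\delta\mathcal E\geq c\,c_\Phi R^3e_*$. The resulting curve joins $\g(0)$ to $\g(t_q)$, and its length is at most
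\[
t_q-c\,c_\Phi R^3e_*+CR^2e_* .
\]
For large $R$, this contradicts the minimality of $\g$.

\emph{The correction when $\eta_*\geq\bar\eta>0$.} By Lemma \ref{lem:scale}(iii), there is $\bar t\in I_*$ with $B(\g(\bar t))\geq cb_*$. Take $\xi=0$ on $I_*$, and choose $\delta$ so that $\delta\mathcal E=Re_*$. Solve \eqref{eq:z} on $[0,\bar t]$ with $z(0)=0$, and on $[\bar t,t_q]$ with $z(t_q)=0$. We get two horizontal curves of total length at most $t_q-cRe_*$. Their free ends are points $e^{z_\pm Z}\g(\bar t)$, with
\[
|z_\pm|\leq CRe_*/\Lambda\leq CR\rho_*^2b_* .
\]
As $\rho_*\to0$, we have $B\geq cb_*/2$ on the orbit of $Z$ between these ends.

We now use the comparison of metrics of Nagel, Stein and Wainger \cite[Theorem 4]{NSW}. It implies that, for small $r$, a curve on $[0,1]$ with velocity $a_1X_1+a_2X_2+a_3[X_1,X_2]$, where $|a_1|,|a_2|\leq r$ and $|a_3|\leq r^2$, has end-points at distance at most $Cr$. The field $BZ$ differs from $[X_1,X_2]$ by a bounded horizontal field. So the two ends are at distance at most
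\[
C\sqrt R\,\rho_*\leq C\bar\eta^{-2}\sqrt R\,e_* .
\]
For large $R$ this is less than $cRe_*$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mcp}(i)]
We first show that a non-abnormal geodesic of length $L\leq L_0$ satisfies, for all sufficiently small $|\e|$,
\begin{equation}\label{eq:hess}
d\big(e^{\e X_{\nu(0)}}\g(0),\g(L)\big)\leq L+C\e^2/L .
\end{equation}
Let $\rho,\eta,b$ be the parameters at $0$. On $I=[0,c_0\rho]$, take
\[
\xi(t)=\e\Big(1-\frac t{c_0\rho}-h\,\chi(t/\rho)\Big),\qquad h\in\R,
\]
and solve \eqref{eq:z} with $z(c_0\rho)=0$. By Lemma \ref{lem:scale}(iii), the linear term $z_1(0)=\int_Iw_0B(\g)\xi\,dt$ is a non-constant affine function of $h$, and it vanishes at some $h_0\in[0,C]$. For $|h-h_0|\leq1$ we have $\|\phi\|\leq C|\e|/\rho$. By Lemma \ref{lem:scale}(i), the derivative of $B$ along $\sN$ is bounded by $Cb/(\rho\eta)$. So \eqref{eq:flux} and \eqref{eq:scale} give
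\[
|z(0)-z_1(0)|\leq C\e^2b/\eta\leq C\e^2/(\Lambda\rho).
\]
For small $\e$, there is therefore $h\in[h_0-1,h_0+1]$ with $z(0)=0$, and then $\Lambda|z_1(0)|\leq C\e^2/\rho$. By \eqref{eq:cost}, the length increases by at most $C\e^2/\rho$. Proposition \ref{prop:scale} gives \eqref{eq:hess}.

Fix $p\in M$. Let $O_p$ be the set of points $x\neq p$ that are joined to $p$ by a unique geodesic, which is not abnormal and along which $x$ is not conjugate to $p$. We use two standard facts \cite[Chapters 8 and 11]{ABB}. The set $O_p$ is open and $d_p$ is smooth on it. A normal geodesic without abnormal subarcs has no interior point conjugate to its initial point. Our non-abnormal geodesics have no abnormal subarcs. So the geodesic from $p$ to a point of $O_p$ lies in $O_p\cup\{p\}$.

The set $O_p$ has full measure. Indeed, all geodesics are normal by Corollary \ref{cor:psc}. The end-points of abnormal geodesics and the conjugate points are thus critical values of the exponential map at $p$, and they form a null set by Sard's theorem. If a regular value is reached by two geodesics, then two local smooth branches of the length agree there and have different differentials. Such points lie in countably many hypersurfaces.

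Let $x\in O_p$, and let $u,\nu$ refer to the initial direction of the geodesic from $x$ to $p$. Apply \eqref{eq:hess} to its initial subarc of length $\min\{d_p(x),L_0\}$. Since $M$ has finite diameter, we get $X_\nu^2d_p(x)\leq C/d_p(x)$. The function $X_ud_p$ attains its minimum $-1$ at $x$, so $X_u^2d_p(x)=0$. Let $\nabla$ be the horizontal gradient. The operator $\Delta=\operatorname{div}_\mm\nabla$ equals $X_u^2+X_\nu^2$ up to a bounded horizontal field. Hence there is a finite $N$, independent of $p$, such that
\begin{equation}\label{eq:lap}
\Delta d_p\leq\frac{N-1}{d_p}\qquad\text{on }O_p .
\end{equation}

The field $-d_p\nabla d_p$ thus has divergence at least $-N$. Its flow at time $\log(1/t)$ sends $x\in O_p$ to the point at distance $t\,d_p(x)$ from $p$ on the geodesic from $p$ to $x$. This map is injective, and its Jacobian is at least $t^N$. This proves \eqref{eq:mcp}.
\end{proof}

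\begin{remark}
Estimate \eqref{eq:lap} can fail, even locally, for confoliations that are only smooth. On $\R^3$, take the orthonormal frame $\partial_1$, $\partial_2+(x_1^3/3+x_1h(x_2))\partial_3$, where $h\geq0$ is smooth and vanishes exactly on $(-\infty,0]$. Here $B=x_1^2+h(x_2)\geq0$. Let $p=(0,-1,0)$ and $x=(0,\delta,0)$, with $\delta>0$. The segment from $p$ to $x$ is the only geodesic, it is not abnormal, and its second variation is positive definite. So $x\in O_p$. The geodesics from $p$ to $(\e,\delta,0)$ project to graphs $x_1=\e\xi(x_2)+O(\e^2)$, with $\xi(\delta)=1$ and $\int h\xi=0$. Thus $\xi$ has a zero in $(0,\delta)$. For the Lebesgue measure, $\Delta d_p(x)=\int\dot\xi^2\geq1/\delta$, while $d_p(x)=1+\delta$.
\end{remark}

\end{document}
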